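# An Exchangeable Pair Explains the Signs of the Linear Fit

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a function on $\mathbb{R}^d$ is monotonic in each variable, in directions that are unknown. Magdon-Ismail and Sill proved that the signs of its least squares coefficients reveal these directions when the inputs are independent or have a Mahalanobis (elliptical) density. We derive both cases, for regression and classification alike, from one identity. The input is paired with a second point that differs from it in one coordinate, and the normal equations at the two points are subtracted. This exhibits a coefficient of the fit as a weighted average of difference quotients of the function. The second point is obtained by resampling in the independent case and by a reflection in the Mahalanobis case.

The proof uses no integration by parts, conditional distributions, partial regression or correlation inequality. It dispenses with the differentiability and decay assumptions of the original theorem, and it determines exactly when a coefficient is zero.

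## 1 Introduction and Background

A learner may know that a target function $f$ is monotonic without knowing which variables raise it and which lower it. This happens, for example, with credit data whose variables have been anonymized. Sill and Abu-Mostafa [12] dealt with the difficulty by fitting a linear model and reading off the signs of its weights. Magdon-Ismail and Sill [10] showed that this procedure can fail, but that it is correct for two classes of inputs: independent variables, and Mahalanobis densities such as the Gaussian. Our aim is a simpler proof of their result.

The proof in [10] consists of three separate arguments. For independent inputs, the variables are standardized and $f$ is compared with its values on a coordinate hyperplane. For regression with a Mahalanobis density, one integrates by parts, as in Stein's lemma and its elliptical extension [9, 13]; this requires $f$ to be differentiable and the boundary terms to vanish. For classification with a Mahalanobis density, a further calculation is made along the classification boundary.

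A related literature interprets a regression coefficient as a weighted average of marginal effects, see for example [1, 6, 7, 15]. Kunievsky [8] notes that this interpretation applies to elliptical inputs. Removing the derivatives from these arguments gives the shortest earlier route to the theorem that we know. It has three steps.

(i) Show that the conditional mean of $x_i$, given the remaining variables $\mathbf{x}_{-i}$, is affine. For elliptical distributions, see [3].

(ii) Use the Frisch–Waugh theorem on partial regression [4] to write the $i$th weight as $E[\operatorname{cov}(x_i,f\mid \mathbf{x}_{-i})]\,/\,E[\operatorname{var}(x_i\mid \mathbf{x}_{-i})]$.

(iii) Apply Chebyshev's covariance inequality [5] under each conditional distribution.

Each step rests on a result with a proof of its own. The argument below invokes none of the three.

### 1.1 Preliminary Definitions and Results

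The input $\mathbf{x}$ is a random vector in $\mathbb{R}^d$ with finite, invertible covariance matrix $\mathbf{\Sigma}$. The target $f:\mathbb{R}^d\to\mathbb{R}$ is measurable, with $E[f(\mathbf{x})^2]<\infty$. These assumptions ensure that the linear fit exists and is unique. A classification function is just a target with values $\pm1$.

An *$i$-line* is a line parallel to the $i$th axis. We write $(t;\mathbf{x}_{-i})$ for the point obtained from $\mathbf{x}$ by setting its $i$th coordinate to $t$.

**Definition 1.1** *The function $f$ is monotonic in dimension $i$, with direction $m_i\in\{+1,-1\}$, if there is a set $S$ of probability one such that*

$$m_i\,(u_i-v_i)\,\big(f(\mathbf{u})-f(\mathbf{v})\big)\ \ge\ 0 \tag{1}$$

*whenever $\mathbf{u},\mathbf{v}\in S$ lie on a common $i$-line. It is flat in dimension $i$ if there is a set $A$ of probability one such that $f(\mathbf{u})=f(\mathbf{v})$ whenever $\mathbf{u},\mathbf{v}\in A$ lie on a common $i$-line.*

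Typically $S$ is $\mathbb{R}^d$ or the support of the input. A function given only on $S$ may be extended by zero. Flatness says that $f$ ignores $x_i$, outside a set of probability zero. A flat function is monotonic with both directions.

The *linear fit* is the affine function $\mathbf{w}^T\mathbf{x}+w_0$ whose residual $r(\mathbf{x})=f(\mathbf{x})-\mathbf{w}^T\mathbf{x}-w_0$ has the least mean square. Setting the gradient with respect to $(w_0,\mathbf{w})$ to zero gives the normal equations,

$$E[a(\mathbf{x})\,r(\mathbf{x})]=0\qquad\text{for every affine function } a. \tag{2}$$

We use no other property of the fit.

**Definition 1.2** *A Mahalanobis density is a density of the form $p(\mathbf{x})=g(Q(\mathbf{x}))$, where $Q(\mathbf{x})=(\mathbf{x}-\boldsymbol{\mu})^T\mathbf{\Sigma}^{-1}(\mathbf{x}-\boldsymbol{\mu})$ and $g\ge0$ is measurable.*

The definition in [10] is narrower, because it also places conditions on an antiderivative of $g$.

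### 1.2 Contribution

The main result of [10] is the pair of theorems numbered 2.1 and 2.6 there. They assert, for the two classes of inputs, that every non-zero weight $w_i$ has sign $m_i$, and that $w_i\neq0$ under a non-constancy condition on $f$. We prove, for both classes, that $m_iw_i\ge0$, with equality exactly when $f$ is flat in dimension $i$ (see Theorems 2.1 and 2.3). The non-constancy condition follows (see Corollary 2.4).

The tools are classical. Our identity (3) is an instance of the symmetrization in Stein's method of exchangeable pairs [11, 14], where resampling one coordinate is a standard construction. For $d=1$ and an independent pair, it is the formula for a regression slope as an average of pairwise slopes (see [2, Section 10]), and it is also the usual proof of Chebyshev's inequality. For independent inputs alone, therefore, we add little. The reflection symmetry of an elliptical density is also well known, and is one way to prove step (i).

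What we have not found in earlier work is the use of this reflection *as the exchangeable pair*. The reflected coordinate is an affine function of the input, so the normal equations already apply to it. The three-step proof uses the symmetry to compute a conditional mean, converts that to a formula for $w_i$, and then symmetrizes again to find the sign. Here a single symmetrization gives both the formula and the sign.

### 1.3 Paper Outline

Section 2 contains the proof. Section 3 records the standard consequence for noisy finite samples, and Section 4 comments on the scope of the method.

## 2 The Weights Are Averages of Difference Quotients

Fix a dimension $i$. Nothing is assumed about monotonicity in the other dimensions.

### 2.1 Independent Input Variables

**Theorem 2.1 (Independent Input Variables.)** *Suppose that $x_i$ is independent of $\mathbf{x}_{-i}$, and that $f$ is monotonic in dimension $i$ with direction $m_i$. Then $m_iw_i\ge0$, and $w_i=0$ if and only if $f$ is flat in dimension $i$.*

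We need one lemma, which will also serve for Mahalanobis densities.

**Lemma 2.2 (Pair identity.)** *Let $\mathbf{x}'=(x_i';\mathbf{x}_{-i})$ be a random point on the $i$-line through $\mathbf{x}$, such that*

*(a) $(\mathbf{x},\mathbf{x}')$ and $(\mathbf{x}',\mathbf{x})$ have the same distribution;*

*(b) $E[x_i'\,r(\mathbf{x})]=0$;*

*(c) $P[x_i'\ne x_i]>0$.*

*Then*

$$w_i\,E\big[(x_i-x_i')^2\big]=E\big[(x_i-x_i')\big(f(\mathbf{x})-f(\mathbf{x}')\big)\big]. \tag{3}$$

*If $f$ is monotonic in dimension $i$ with direction $m_i$, then $m_iw_i\ge0$, with equality if and only if $f(\mathbf{x})=f(\mathbf{x}')$ almost surely.*

**Proof:** By (2) and (b), $E[(x_i-x_i')\,r(\mathbf{x})]=0$. Exchanging the two points by (a) gives $E[(x_i-x_i')\,r(\mathbf{x}')]=0$. Subtracting these equations gives (3), because

$$r(\mathbf{x})-r(\mathbf{x}')=f(\mathbf{x})-f(\mathbf{x}')-w_i(x_i-x_i').$$

The factor multiplying $w_i$ in (3) is positive by (c). Both points lie in $S$ almost surely, so by (1), $m_i$ times the right side of (3) equals $E\big[|x_i-x_i'|\,|f(\mathbf{x})-f(\mathbf{x}')|\big]$. This is non-negative. Since $x_i=x_i'$ forces $\mathbf{x}=\mathbf{x}'$, it vanishes exactly when $f(\mathbf{x})=f(\mathbf{x}')$ almost surely. ■

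Whenever such a pair exists, a flat function has $w_i=0$, since the lemma applies with both directions. In each theorem it thus remains to produce the pair, and to deduce flatness from $f(\mathbf{x})=f(\mathbf{x}')$.

**Proof: (Theorem 2.1.)** Let $x_i'$ be a copy of $x_i$, drawn independently of $\mathbf{x}$. Then (a) holds because $x_i,x_i',\mathbf{x}_{-i}$ are independent and the first two have the same distribution; (b) holds because $E[x_i'r(\mathbf{x})]=E[x_i']\,E[r(\mathbf{x})]=0$; and (c) holds because $x_i$ has positive variance. Hence $m_iw_i\ge0$.

If $w_i=0$, then $f(\mathbf{x})=f(x_i';\mathbf{x}_{-i})$ almost surely. By Fubini's theorem, some fixed $t$ satisfies $f(\mathbf{x})=f(t;\mathbf{x}_{-i})$ almost surely, so $f$ is flat. ■

### 2.2 Mahalanobis Densities

The level sets of a Mahalanobis density are built from concentric ellipsoids. The $i$-line through $\mathbf{x}$ cuts a chord of the ellipsoid on which $\mathbf{x}$ lies, and we take $\mathbf{x}'$ to be the other end of this chord.

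**Theorem 2.3 (Mahalanobis Densities.)** *Suppose that $\mathbf{x}$ has a Mahalanobis density, and that $f$ is monotonic in dimension $i$ with direction $m_i$. Then $m_iw_i\ge0$, and $w_i=0$ if and only if $f$ is flat in dimension $i$.*

**Proof:** Completing the square in $x_i$ gives

$$Q(\mathbf{x})=b\,(x_i-c)^2+q, \tag{4}$$

where $b=(\mathbf{\Sigma}^{-1})_{ii}>0$, the functions $c$ and $q$ depend only on $\mathbf{x}_{-i}$, and $c$ is affine. Put $x_i'=2c-x_i$. The reflection $\mathbf{x}\mapsto\mathbf{x}'$ preserves volume and $Q$, and therefore the input distribution. Then (a) holds because the reflection is its own inverse; (b) is a case of (2), because $x_i'$ is affine in $\mathbf{x}$; and (c) holds because the hyperplane $x_i=c$ has probability zero. Hence $m_iw_i\ge0$.

If $w_i=0$, then the set $A=\{\mathbf{u}\in S:\ \mathbf{u}'\in S,\ f(\mathbf{u})=f(\mathbf{u}')\}$ has probability one. Let $\mathbf{u},\mathbf{v}\in A$ lie on a common $i$-line, say with $|v_i-c|\le|u_i-c|$. Then $\mathbf{v}$ lies between $\mathbf{u}$ and $\mathbf{u}'$, so $f(\mathbf{v})$ lies between the equal numbers $f(\mathbf{u})$ and $f(\mathbf{u}')$. Thus $f$ is flat. ■

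### 2.3 The Non-Constancy Condition

The two theorems settle exactly when $w_i\ne0$. For comparison, we now recover the sufficient condition in the form given in [10], which asks that $f$ be non-constant along the $i$-lines through a compact set of positive measure.

For bounded inputs, non-constancy must be understood relative to the input distribution, as the remark after the proof of Theorem 2.1 in [10] indicates. For instance, if $x$ is uniform on $[-1,1]$, then $\max(x-1,0)^2$ is monotonic and non-constant on $\mathbb{R}$, yet its linear fit is zero.

Accordingly, give each $i$-line the measure that the input places on it. This is the distribution of $x_i$ in the independent case, and $p(t;\mathbf{x}_{-i})\,dt$ in the Mahalanobis case. Say that the input has *full tails* if every half-line of every $i$-line has positive measure. A density satisfying Definition 1.6 of [10] has full tails. Indeed, there $g$ has an antiderivative $G<0$ that tends to zero, so $\int_s^\infty g=-G(s)>0$ for every $s$, and the claim follows by the change of variable (4).

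**Corollary 2.4** *In the setting of Theorem 2.1, let $K$ be a compact set of positive probability; in that of Theorem 2.3, let $K$ be a compact set of positive volume. Then $\operatorname{sign}(w_i)=m_i$ under either of the following conditions.*

*(i) On no $i$-line meeting $K$ is $f$ almost everywhere constant.*

*(ii) The input has full tails, and on no $i$-line $L$ meeting $K$ is $f$ constant on $L\cap S$.*

**Proof:** Otherwise $w_i=0$, so $f$ is flat, and we may take $A\subseteq S$ in Definition 1.1. By Fubini's theorem, $L\setminus A$ is null for almost every $i$-line $L$. Here the lines are measured by the distribution of $\mathbf{x}_{-i}$ in the independent case, and by Lebesgue measure in the Mahalanobis case. The lines meeting $K$ have positive measure, so one of them, $L$, has this property. Since $f$ is constant on $L\cap A$, condition (i) fails. With full tails, every point of $L$ lies between two points of $L\cap A$. Then $f$ is constant on $L\cap S$ by (1), so (ii) fails as well. ■

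## 3 The OLS Linear Fit on a Finite Sample

For completeness, we include the standard passage to sampled data, which gives Theorem 3.3 of [10]. We do not revisit the sample complexity estimates of that paper. Suppose that the observed output $y$ has finite variance and satisfies $E[y\mid\mathbf{x}]=\alpha f(\mathbf{x})$ for a constant $\alpha>0$. Zero mean additive noise has $\alpha=1$, and flipping class labels with probability $\rho<\frac12$ has $\alpha=1-2\rho$.

**Theorem 3.1 (OLS.)** *Let $\mathbf{w}^*$ be the ordinary least squares weights computed from $N$ independent copies of $(\mathbf{x},y)$. Then $\mathbf{w}^*\to\alpha\mathbf{w}$ almost surely as $N\to\infty$. In particular, if $\operatorname{sign}(\mathbf{w})=\mathbf{m}$, then $P[\operatorname{sign}(\mathbf{w}^*)=\mathbf{m}]\to1$.*

**Proof:** Let $\hat{\mathbf{x}}$ be the column vector $(1,\mathbf{x})$. The sample coefficients $\boldsymbol{\beta}^*=(w_0^*,\mathbf{w}^*)$ solve

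$$\Big(\frac1N\sum_{n=1}^N\hat{\mathbf{x}}_n\hat{\mathbf{x}}_n^T\Big)\boldsymbol{\beta}^*=\frac1N\sum_{n=1}^Ny_n\hat{\mathbf{x}}_n.$$

By the strong law of large numbers, the matrix tends to $\mathbf{M}=E[\hat{\mathbf{x}}\hat{\mathbf{x}}^T]$, which is invertible because $\mathbf{\Sigma}$ is. The right side tends to $\alpha E[f(\mathbf{x})\hat{\mathbf{x}}]$, which by (2) equals $\alpha\mathbf{M}\boldsymbol{\beta}$, where $\boldsymbol{\beta}=(w_0,\mathbf{w})$. Hence $\boldsymbol{\beta}^*\to\alpha\boldsymbol{\beta}$. ■

## 4 Conclusion

For both classes of inputs, identity (3) says that $w_i$ is the average of the slopes $(f(\mathbf{x})-f(\mathbf{x}'))/(x_i-x_i')$, weighted by $(x_i-x_i')^2$. Monotonicity prevents any of these slopes from having the wrong sign. Only values of $f$ are compared, so a discontinuous classifier needs no separate treatment.

The method loses no generality relative to the three-step proof. If $E[x_i\mid\mathbf{x}_{-i}]$ is affine, redraw $x_i$ from its conditional distribution given $\mathbf{x}_{-i}$. Then (a) holds by construction, (b) follows from (2), and (c) holds because $\mathbf{\Sigma}$ is invertible.

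Sometimes a pair can simply be written down. For the uniform density on the simplex $\{x_j\ge0,\ \sum_jx_j\le1\}$ with $d\ge2$, the inputs are neither independent nor Mahalanobis. The reflection $x_i'=1-\sum_jx_j$ preserves the simplex and satisfies Lemma 2.2, so every non-zero weight has the correct sign in this case too.
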